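\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\Set}[2]{\left\{#1 \mid #2\right\}}
\newcommand{\vgt}{\vartriangleright}
\newcommand{\vgeq}{\trianglerighteq}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\hx}{\widehat{x}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Escape Times of Robustly Terminating Linear Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How long can a loop over the reals run if it lies at distance $\delta>0$ from the set of non-terminating loops?
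We answer this for loops guarded by a conjunction of strict linear inequalities.
A homogeneous loop with $n$ variables and update matrix $A$ halts within $1+9n\norm{A}/\delta$ steps from every state.
For $n\geq2$ this is optimal up to a constant factor.
An affine loop with finite condition number $\kappa$, the norm of its data divided by $\delta$, halts from the state $x$ within $O(\kappa(n+\log\kappa+\log(1+\norm{x})))$ steps, and none of the three terms can be omitted.
Such a loop also has a nested linear ranking function of depth at most $19n\kappa$, and this order of growth is optimal.
\end{abstract}

\section{Introduction}

The coefficients of a linear system are often known only up to some error.
A termination proof for such a system is useful if it survives that error, and more useful if it comes with a deadline.
Tiwari \cite{Tiwari} showed how to decide whether every real point leaves a rational polyhedron under iteration of a rational matrix.
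Neumann and Tembo \cite{NT} considered real coefficients and determined the instances whose answer is stable under small perturbations.
Their analysis concerns the limiting behaviour of orbits and gives no bound on the time of escape.
Here we ask whether the \emph{size} of the perturbations that a terminating loop tolerates limits how long it can run.

We use the notation of \cite{NT}.
The symbols $\vgt$ and $\vgeq$ denote strict and weak inequality in every coordinate.
A \emph{linear instance} $(A,B)\in\R^{n\times n}\times\R^{m\times n}$ consists of the map $x\mapsto Ax$ and the guard $P(B)=\Set{x\in\R^n}{Bx\vgt0}$.
The \emph{escape time} $\tau(x)$ is the least $k\geq0$ for which the $k^{\text{th}}$ iterate of $x$ violates the guard, or $\infty$ if there is none.
The instance is \emph{trapped} if $\tau(x)=\infty$ for some $x$, and \emph{escaping} otherwise.
Vectors carry the Euclidean norm and matrices the operator norm.
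We define the \emph{margin} of the instance as
\[
    \delta=\inf\Set{\max(\norm{A-A'},\norm{B-B'})}{(A',B')\text{ is trapped}}.
\]
The \emph{robust escaping} instances of \cite{NT} are those with $\delta>0$.
Measuring a problem by its distance to instances with the opposite answer follows Renegar's approach to linear programming \cite{Renegar}.

Earlier bounds on escape times use the bit size of rational data.
For compact polytopes \cite{DLOW} and compact semialgebraic sets \cite{DLNOW}, D'Costa et al.\ give bounds that are exponential in the bit size of the coefficients and doubly exponential in the dimension.
Frohn et al.\ \cite{FGGL} decide whether the escape time of a rational loop with real eigenvalues is bounded.
These arguments pass through the Jordan normal form, whose conditioning is not controlled by the margin.
We instead prove a finite-time version of the Perron--Frobenius theorem.

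\begin{theorem}\label{thm:cone}
    Let $K\subseteq\R^n\setminus\{0\}$ be closed under addition and under multiplication by positive scalars.
    Let $A\in\R^{n\times n}$ and $T\geq1$, and suppose that $x,Ax,\dots,A^Tx\in K$.
    Then there is a matrix $E$ of rank at most one with
    \[
        \norm{E}\leq\frac{9n}{T}\norm{A}
    \]
    such that $A+E$ has an eigenvector in $K$ with a positive eigenvalue.
\end{theorem}

No assumption is made on the spectrum or on the Jordan structure of $A$, and $K$ may be as wide as an open half-space.
The theorem answers our question for linear instances.

\begin{theorem}\label{thm:linear}\hfill
    \begin{enumerate}
        \item In a linear instance with margin $\delta>0$, every $x\in\R^n$ satisfies
        \[
            \tau(x)\leq1+9n\norm{A}/\delta.
        \]
        \item Let $n\geq2$ and $0<\alpha<\pi/2$.
        There is a linear instance with $A$ orthogonal, $B$ a single row of norm one, and $\delta\geq\sin\alpha$, in which some point has escape time at least $\lfloor n/2\rfloor\pi/\alpha$.
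    \end{enumerate}
\end{theorem}

In particular, the constant $9$ cannot be replaced by a number below $\pi/2$.
The first item also says what bounded unrolling achieves.
If the linear system $Bx\vgt0,\dots,BA^Tx\vgt0$ is infeasible, then the loop terminates.
If it is feasible, then the loop is within $9n\norm{A}/T$ of one that does not.

An \emph{affine instance} $(A,B,b,\eta)$ consists of the map $x\mapsto Ax+b$ and the guard $P(B,\eta)=\Set{x}{Bx\vgt\eta}$.
Put
\[
    \hA=\begin{pmatrix}A&b\\0&1\end{pmatrix},\qquad
    \hB=\begin{pmatrix}B&-\eta\\0&1\end{pmatrix},\qquad
    \hx=\begin{pmatrix}x\\1\end{pmatrix}.
\]
Its margin $\delta$ is the infimum of $\max(\|\hA-\hA'\|,\|\hB-\hB'\|)$ over all trapped \emph{affine} instances $(A',B',b',\eta')$.
If $\delta>0$, its \emph{condition number} is
\[
    \kappa=L/\delta,\qquad\text{where }L=\max(\|\hA\|,\|\hB\|).
\]
Homogenisation can destroy robustness \cite{NT}, so Theorem \ref{thm:linear} does not apply.
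The answer in fact has a different form.

\begin{theorem}\label{thm:affine}
    There are absolute constants $C,c>0$ such that:
    \begin{enumerate}
        \item In a robust escaping affine instance, every $x\in\R^n$ satisfies
        \[
            \tau(x)\leq C\kappa\bigl(n+\log\kappa+\log(1+\norm{x})\bigr).
        \]
        \item Let $n\geq3$, $0<\alpha\leq1/(4n)$, and $R\geq3$.
        There are a robust escaping affine instance with $\kappa\leq12/\alpha$ and a point $x\in\R^n$ with $\norm{x}\leq R$ such that
        \[
            \tau(x)\geq c\,\alpha^{-1}\bigl(n+\log(1/\alpha)+\log R\bigr).
        \]
    \end{enumerate}
\end{theorem}

The margin also bounds the length of a termination proof.
A \emph{nested ranking function of depth $d\geq1$} \cite{LH} is a tuple of affine functions $f_1,\dots,f_d\colon\R^n\to\R$ such that, with $f_0=0$, every $x$ with $Bx\vgeq\eta$ satisfies
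\[
    f_d(x)\geq0\quad\text{and}\quad f_i(Ax+b)\leq f_i(x)+f_{i-1}(x)-1\quad(1\leq i\leq d).
\]
For rational loops these are as powerful as multiphase-linear ranking functions of the same depth, and the depth required is not bounded in terms of $n$ \cite{BG}.

\begin{theorem}\label{thm:ranking}\hfill
    \begin{enumerate}
        \item Every robust escaping affine instance has a nested ranking function of depth at most $19n\kappa$.
        \item Let $n\geq2$ and $0<\alpha<\pi/2$.
        There is a robust escaping affine instance with $\kappa\leq6/\sin\alpha$ all of whose nested ranking functions have depth at least $\lfloor n/2\rfloor\pi/\alpha$.
    \end{enumerate}
\end{theorem}

Non-robust instances form a Lebesgue null set \cite[Theorem 5]{NT}, so almost every escaping affine instance has a nested ranking function.
The closest earlier result is due to Genaim \cite{Genaim}.
He decides whether a rational affine loop has a multiphase-linear ranking function, and shows that the least depth can be exponential in the bit size.
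His proof uses Brouwer's theorem to show that a certain sequence of cones stabilises when the recession cone of the guard contains no eigenvector with an eigenvalue above $1$.
This is close to the existence statement in Theorem \ref{thm:ranking}.
Our contribution there is the bound on the depth.

Section \ref{sec:prelim} collects facts about polynomials.
Section \ref{sec:eigen} constructs approximate eigenvectors from orbit segments, and Section \ref{sec:perturb} relates approximate eigenvectors to the margin of an affine instance.
Theorems \ref{thm:cone} and \ref{thm:linear} are proved in Section \ref{sec:linear}.
The two items of Theorem \ref{thm:affine} are proved in Sections \ref{sec:affine} and \ref{sec:affinelower}, and Theorem \ref{thm:ranking} in Section \ref{sec:ranking}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Polynomials with Non-Negative Coefficients}

We call a real polynomial \emph{non-negative} if all its coefficients are non-negative.
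For $0<\theta<\pi/2$, let
\[
    \Sigma_\theta=\Set{\rho e^{i\beta}}{\rho>0,\ |\beta|\leq\theta}.
\]
The following lemma is classical; see \cite{KK} for the history of such estimates.

\begin{lemma}\label{lem:multiplier}
    Let $g$ be a monic real polynomial of degree $\ell$ without roots in $\Sigma_\theta$.
    There is a non-negative polynomial $q\neq0$ such that $gq$ is non-negative and has degree at most $\ell(\pi/\theta+1)/2$.
\end{lemma}
\begin{proof}
    It suffices to treat irreducible $g$.
    A linear $g$ is already non-negative.
    After rescaling the variable, a quadratic $g$ equals $z^2-2z\cos\beta+1$ with $\theta<\beta<\pi$.
    For $d=\lceil\pi/\beta\rceil$ we have
    \[
        g(z)\sum_{j=0}^{d-2}\sin((j+1)\beta)z^j=\sin\beta-\sin(d\beta)z^{d-1}+\sin((d-1)\beta)z^d.
    \]
    The sum and the right-hand side are non-negative, since $(d-1)\beta<\pi\leq d\beta<2\pi$.
\end{proof}

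Our lower bounds use a converse.

\begin{theorem}[Obrechkoff \cite{Obrechkoff}; see \cite{EF}]\label{thm:obrechkoff}
    Let $0<\theta<\pi/2$.
    A non-zero non-negative polynomial of degree $d$ has at most $2\theta d/\pi$ roots in $\Sigma_\theta$.
\end{theorem}

\subsection{Extrapolation}

Bernstein's lemma \cite[Section 5.5]{Ransford} implies that a polynomial of degree at most $\nu$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|z|+1)^\nu$ at every $z\in\C$.
We rescale and apply this to linear functionals of a vector-valued polynomial $\Phi$ of degree at most $\nu$.
For $\theta>0$ and $\lambda\in\C$ this gives
\begin{equation}\label{eq:bernstein}
    \norm{\Phi(\lambda)}\leq\bigl(3+4|\lambda-1|/\theta\bigr)^\nu\max_{t\in[1,1+\theta]}\norm{\Phi(t)}.
\end{equation}
We also need a standard estimate of Tur\'an type.

\begin{lemma}\label{lem:extrapolation}
    Let $(g_h)_{h\geq0}$ satisfy a linear recurrence of order at most $\nu$ whose characteristic roots have modulus at most $1$.
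    Then $|g_h|\leq3^h\max_{l<\nu}|g_l|$ for all $h$.
\end{lemma}
\begin{proof}
    Let $t_1,t_2,\dots$ list the roots, followed by zeros, and let $S$ be the shift operator.
    Newton's formula gives $S^h=\sum_{l\leq h}c_l(S-t_1)\cdots(S-t_l)$, where $c_l$ is a sum of $\binom hl$ monomials in $t_1,\dots,t_{l+1}$.
    Apply this to $g$ and evaluate at index $0$.
    The terms with $l\geq\nu$ vanish.
    For $l<\nu$ the $l^{\text{th}}$ term has modulus at most $\binom hl2^l\max_{j<\nu}|g_j|$.
\end{proof}

\section{Finding Approximate Eigenvectors}\label{sec:eigen}

For non-zero $u,w\in\C^n$, let $\angle(u,w)\in[0,\pi]$ be their angle as vectors of $\R^{2n}$.
It satisfies the triangle inequality.
We first show that an orbit turns slowly on average if all eigenvalues have small argument, however far the matrix is from being normal.
The proof is a discrete, vector-valued adaptation of Voorhoeve's argument for exponential polynomials \cite{Voorhoeve}.
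Inequality \eqref{eq:rolle} is a discrete analogue of the Rolle theorem for curves of Khovanskii and Yakovenko \cite{KY}.

\begin{lemma}\label{lem:turning}
    Let $U$ be a subspace of a Euclidean space with $\dim U\leq\ell$.
    Let $M\colon U\to U$ be a linear map with all eigenvalues in $\Sigma_\theta$.
    For all $y\in U\setminus\{0\}$ and $N\geq1$,
    \[
        \sum_{k=0}^{N-1}\angle(M^ky,M^{k+1}y)\leq\pi(\ell-1)+3\theta N.
    \]
\end{lemma}
\begin{proof}
    We complexify $U$.
    Since $M$ is invertible, for $u\neq0$ and $\beta\in\R$ we may define
    \[
        V_\beta(u)=\sum_{k=0}^{N-1}\angle(e^{i\beta}M^ku,M^{k+1}u).
    \]
    The triangle inequality gives $|V_\beta(u)-V_\gamma(u)|\leq N|\beta-\gamma|$.
    We claim that if $\rho>0$ and $w=(M-\rho e^{i\beta})u\neq0$, then
    \begin{equation}\label{eq:rolle}
        V_\beta(u)\leq V_\beta(w)+\pi.
    \end{equation}
    Put $f_k=e^{-ik\beta}M^ku$ and $g_k=e^{-i(k+1)\beta}M^kw$.
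    Then $f_{k+1}=\rho f_k+g_k$, so that $\angle(f_k,f_{k+1})+\angle(f_{k+1},g_k)=\angle(f_k,g_k)$.
    Consequently,
    \[
        \angle(f_k,f_{k+1})\leq\angle(f_k,g_k)-\angle(f_{k+1},g_{k+1})+\angle(g_k,g_{k+1}).
    \]
    Summation over $k$ proves \eqref{eq:rolle}.

    Let $\prod_{j=1}^h(z-\rho_je^{i\beta_j})$ be the minimal polynomial of $y$ under $M$, ordered so that $\theta\geq\beta_1\geq\dots\geq\beta_h\geq-\theta$.
    Put $y_0=y$ and $y_j=(M-\rho_je^{i\beta_j})y_{j-1}$.
    The vectors $y_0,\dots,y_{h-1}$ are non-zero, and $V_{\beta_h}(y_{h-1})=0$.
    For $1\leq j<h$ we have
    \[
        V_{\beta_j}(y_{j-1})\leq\pi+N(\beta_j-\beta_{j+1})+V_{\beta_{j+1}}(y_j).
    \]
    Hence $V_0(y)\leq N|\beta_1|+\pi(h-1)+N(\beta_1-\beta_h)$, and $h\leq\ell$.
\end{proof}

Eigenvalues of large argument can be removed by taking positive combinations of iterates, as in \cite[Lemma 4]{DLOW}.
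Removing those outside $\Sigma_\theta$ takes $O(n/\theta)$ steps, and the others contribute $O(\theta)$ to the average angle per step.
We balance these two costs.

\begin{proposition}\label{prop:main}
    Let $A\in\R^{n\times n}$, $x\in\R^n$, and $0<\alpha\leq1$.
    There is a non-negative polynomial $q\neq0$ of degree at most $9n/\alpha$ such that $v=q(A)x$ is either zero or satisfies
    \[
        \norm{Av-\lambda v}<\alpha\norm{Av}\quad\text{for some }\lambda>0.
    \]
\end{proposition}
\begin{proof}
    Let $\theta=\alpha/5$.
    Factor the characteristic polynomial of $A$ into monic polynomials $\chi_0\chi_1$, where $\chi_1$ collects the roots in $\Sigma_\theta$.
    Let $\ell=\deg\chi_1$.
    Lemma \ref{lem:multiplier} gives a non-negative multiple $p\neq0$ of $\chi_0$ of degree at most $(n-\ell)(5\pi/\alpha+1)/2$.
    If $y=p(A)x$ is zero, take $q=p$.

    Otherwise, apply Lemma \ref{lem:turning} to $y\in\ker\chi_1(A)$ with $N=\lceil5\pi\ell/(2\alpha)\rceil$.
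    Since $\pi(\ell-1)+3\theta N<\alpha N$, some $v=A^ky$ with $k<N$ satisfies $\angle(v,Av)<\alpha$.
    Let $\lambda v$ be the orthogonal projection of $Av$ onto $\R v$.
    Then $\lambda>0$ and $\norm{Av-\lambda v}<\alpha\norm{Av}$.
    The polynomial $q=z^kp$ has degree at most $n(5\pi/\alpha+1)/2\leq9n/\alpha$.
\end{proof}

\section{Perturbation Lemmas}\label{sec:perturb}

Fix an affine instance with margin $\delta$.
Let $\varphi$ be the last coordinate functional on $\R^{n+1}$.
Since $\varphi\hA=\varphi$, it vanishes on every generalised eigenspace of $\hA$ except the one for the eigenvalue $1$.

Clearly $L\geq1$.
Any instance with $A'=0$, $b'=0$, $B'=0$, and all entries of $\eta'$ negative is trapped.
Letting $\eta'\to0$ shows that $\delta\leq L$, so that $\kappa\geq1$.

\begin{lemma}\label{lem:margin}\hfill
    \begin{enumerate}
        \item If $v\in\R^n$, $w\in\R^m$, $Bv\vgeq w$, and $\lambda\geq1$, then
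        $\max(\norm{Av-\lambda v},\norm{w})\geq\delta\norm{v}$.
        \item If $u\in\R^{n+1}$ and $\hB u\vgeq0$, then $\|\hA u-u\|\geq\delta\norm{u}$.
    \end{enumerate}
\end{lemma}
\begin{proof}
    For the first item we may assume $\norm{v}=1$.
    Let $\varepsilon>0$, let $\mathbf1$ be the all-ones vector, and put
    \[
        A'=A+((\lambda+\varepsilon)v-Av)v^{\top},\qquad B'=B+(\varepsilon\mathbf1-w)v^{\top}.
    \]
    Then $A'v=(\lambda+\varepsilon)v$ and $B'v\vgt0$.
    The homogenisation of $x\mapsto A'x+b$ has a generalised eigenvector for the eigenvalue $1$ with last coordinate $1$.
    This map therefore has an orbit $(x_k)_k$ of at most polynomial growth.
    For large $t$, the orbit $(x_k+t(\lambda+\varepsilon)^kv)_k$ stays in $P(B',\eta)$.
    Thus $(A',B',b,\eta)$ is trapped, and we let $\varepsilon\to0$.

    For the second item write $u=(v,\zeta)$, where $\zeta\geq0$.
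    If $\zeta=0$, use the first item with $w=0$ and $\lambda=1$.
    Otherwise, the matrix $\hA+(u-\hA u)u^{\top}/\norm{u}^2$ has the same last row as $\hA$.
    It homogenises an affine map with fixed point $v/\zeta$, and $Bv/\zeta\vgeq\eta$.
    An arbitrarily small decrease of $\eta$ makes this point trapped.
\end{proof}

To bound margins from below we use \cite[Theorem 4(1)]{NT}.
It states that an affine instance is robust escaping if and only if $\hA$ has no eigenvector $u$ with $\hB u\vgeq0$ for a real eigenvalue $\lambda\geq1$.

\begin{lemma}\label{lem:converse}
    For every $\varepsilon>\delta$ there are $\lambda\geq1$ and a unit vector $(v,\zeta)\in\R^n\times[0,\infty)$ such that
    \[
        (\lambda-1)\zeta=0,\qquad\norm{Av+\zeta b-\lambda v}<\varepsilon,\qquad B_jv-\zeta\eta_j>-\varepsilon\text{ for every row }B_j.
    \]
\end{lemma}
\begin{proof}
    Choose a trapped instance at distance less than $\varepsilon$.
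    By the cited theorem there are $\lambda\geq1$ and a unit vector $u=(v,\zeta)$ with $\hA'u=\lambda u$ and $\hB'u\vgeq0$.
    The last rows give $(\lambda-1)\zeta=0$ and $\zeta\geq0$.
    The other rows give the inequalities.
\end{proof}

\section{Escape Times in the Linear Problem}\label{sec:linear}

We begin with Theorem \ref{thm:cone}.
It suffices to find $v\in K$ and $\lambda>0$ with
\[
    \norm{Av-\lambda v}\leq\frac{9n}{T}\norm{A}\norm{v},
\]
for then $E=(\lambda v-Av)v^{\top}/\norm{v}^2$ is as required.
Note that $A\neq0$, since $Ax\in K$.
If $T<9n$, take $v=x$ and $\lambda$ sufficiently small.
If $T\geq9n$, apply Proposition \ref{prop:main} with $\alpha=9n/T$.
The resulting polynomial has degree at most $T$, so $v=q(A)x$ lies in $K$ and is in particular non-zero.
This proves Theorem \ref{thm:cone}.

Now let $K=P(B)$ and $1\leq T<\tau(x)$.
The instance $(A+E,B)$ is trapped, so $\delta\leq9n\norm{A}/T$.
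This proves the first item of Theorem \ref{thm:linear}.

For the second item, let $h=\lfloor n/2\rfloor$ and let $T$ be the largest integer strictly below $h\pi/\alpha$.
Choose $\beta\in(\alpha,\pi/2)$ with $T<h\pi/\beta$.
Let $A$ be block diagonal, consisting of $h$ plane rotations through distinct angles in $[\alpha,\beta]$ and, if $n$ is odd, the block $(-1)$.
Let $x$ be the all-ones vector.

A real polynomial $q$ with $q(A)x=0$ vanishes at the $2h$ eigenvalues of $A$ in $\Sigma_\beta$.
If $q$ is non-negative and non-zero, Theorem \ref{thm:obrechkoff} gives $\deg q\geq h\pi/\beta>T$.
Hence $0$ is not in the convex hull of $x,Ax,\dots,A^Tx$.
By separation there is a unit row $B$ with $BA^kx>0$ for $0\leq k\leq T$.
Thus $\tau(x)\geq T+1\geq h\pi/\alpha$.

It remains to bound the margin.
Since $A$ is normal,
\begin{equation}\label{eq:normal}
    \norm{Av-\lambda v}\geq\norm{v}\sin\alpha\quad\text{for all }v\in\R^n\text{ and }\lambda\geq0.
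\end{equation}
A matrix without positive eigenvalues is annihilated by a non-zero non-negative polynomial, by Lemma \ref{lem:multiplier}, so it cannot belong to a trapped instance.
Thus the matrix $A'$ of any trapped instance has a positive eigenvalue, and \eqref{eq:normal} gives $\norm{A-A'}\geq\sin\alpha$.
\qed

\section{Escape Times in the Affine Problem}\label{sec:affine}

This section proves the first item of Theorem \ref{thm:affine}.
From a long orbit segment we will construct a vector that contradicts Lemma \ref{lem:margin}(1).
Proposition \ref{prop:main} does not suffice, because we need an approximate eigenvector that is far from the origin and whose eigenvalue is almost $1$ or larger.
We first show that convex combinations of late iterates are large.
We then show that their contracting components are negligible.
Finally, we find the approximate eigenvector among the remaining components.

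The letter $C$ denotes absolute constants that may change between occurrences.
Put
\[
    M=\hA,\qquad\nu=n+1,\qquad R=\norm{\hx}\geq1,\qquad\theta=\frac1{1000\kappa},\qquad s=\lfloor1/\theta\rfloor.
\]
Then $\theta\leq10^{-3}$, $\delta=1000L\theta$, and $0.999\leq\theta s\leq1$.
Assume that $\tau(x)>T$, for an integer $T$ to be chosen at the end.

For a polynomial $F$, write $[F]=F(M)\hx$, so that $\varphi[F]=F(1)$.
Call $F$ \emph{admissible} if it is non-negative and has degree at most $T$.
In that case $\hB[F]\vgeq0$.
Let $D_\lambda F=(F(z)-F(\lambda))/(z-\lambda)$.
For $\lambda\geq0$ this operation preserves admissibility, and $(M-\lambda)[D_\lambda F]=[F]-F(\lambda)\hx$.
Since $\delta-\theta\geq4\theta$, Lemma \ref{lem:margin}(2) gives
\begin{equation}\label{eq:key}
    4\theta\norm{[D_\lambda F]}\leq\norm{[F]}+F(\lambda)R
\end{equation}
for all admissible $F$ and all $\lambda\in[1-\theta,1+\theta]$.

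\subsection{Growth}

\begin{lemma}\label{lem:growth}
    Let $F$ be admissible with $F(1)=1$.
    If $z^k$ divides $F$ and $\theta k\geq2\log(8R/\theta)$, then $\norm{[F]}\geq1/\theta$.
\end{lemma}
\begin{proof}
    Let $F_j=(\theta D_{1-\theta})^jF$ and $c_j=F_j(1-\theta)\geq0$.
    Taylor's formula reads $F(1-\theta+\theta t)=\sum_jc_jt^j$.
    Taking $t=1/2$ gives $c_j\leq2^je^{-\theta k/2}$.
    By the definition of $F_j$ and by \eqref{eq:key},
    \[
        F_{j+1}(1)=F_j(1)-c_j,\qquad4\norm{[F_{j+1}]}\leq\norm{[F_j]}+c_jR.
    \]
    Since $\norm{[F_J]}\geq F_J(1)$, every $J$ satisfies
    \[
        \norm{[F]}\geq4^J\Bigl(1-(1+R)\sum_{j<J}c_j\Bigr)\geq4^J\bigl(1-2^{J+1}Re^{-\theta k/2}\bigr).
    \]
    For $J=\lceil\log_2(1/\theta)\rceil$ this is at least $4^J/2\geq1/\theta$.
\end{proof}

\subsection{The Contracting Components}

Factor the characteristic polynomial of $M$ as $\chi=\chi_0\chi_1$, where $\chi_1=\prod_{j=1}^\ell(z-r_j)$ collects the roots in $\Sigma_\theta$.
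Let $p=\chi_0q$ be given by Lemma \ref{lem:multiplier}, scaled so that $p(1)=1$.
Let $g$ be the real polynomial $\prod_j(z^s-r_j^s)$, and obtain $g^\sharp$ from $g$ by replacing each coefficient with its absolute value.
Put
\[
    G=pg^\sharp/g^\sharp(1),\qquad y=[G].
\]
Then $G$ is non-negative, $G(1)=1$, $\deg G\leq2\nu/\theta$, and $y\in\ker\chi_1(M)$.

We split the roots $r_j$ along a vertical line that does not pass too close to them.
For $\varrho\in[1-2\theta,1-\theta]$ let $d_j=\min(1,|\re r_j-\varrho|/\theta)$.
The mean of $\log d_j$ over this interval is at least $2\int_0^1\log t\,dt=-2$.
We can therefore fix $\varrho$ with $\prod_jd_j\geq e^{-2\nu}$.
Let $\Pi$ be the spectral projection of $M$ belonging to the $r_j$ with $\re r_j<\varrho$.
It is a real matrix, and $\varphi\Pi=0$.
The next lemma lets us avoid estimating $\norm{\Pi}$.

\begin{lemma}\label{lem:contracting}
    Let $F$ be non-negative with $F(1)=1$ and $\deg F\leq T-2\nu/\theta$, and let $u=F(M)y$.
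    Then for all $k\geq8\nu/\theta$,
    \[
        \|\Pi M^ky\|\leq C^\nu e^{-\theta k/4}(\norm{u}+R).
    \]
\end{lemma}
\begin{proof}
    Let $\Phi(\lambda)=[D_\lambda\chi]$.
    This is a vector-valued polynomial of degree less than $\nu$.
    Since $\chi(M)=0$, it equals $\chi(\lambda)(\lambda-M)^{-1}\hx$ outside the spectrum, and $[D_\lambda(Q\chi)]=Q(\lambda)\Phi(\lambda)$ for every polynomial $Q$.

    We first bound $\Phi(\lambda)$ for $\lambda\in[1,1+\theta]$.
    The polynomials $F_\pm=Fp(g^\sharp\pm g)/g^\sharp(1)$ are admissible.
    They satisfy $[F_\pm]=u$, because $\chi$ divides $pg$.
    We have $F_++F_-=2FG$ and $F_+-F_-=2Fq(g/\chi_1)\chi/g^\sharp(1)$.
    Applying \eqref{eq:key} to both polynomials yields
    \[
        4\theta F(\lambda)q(\lambda)\frac{|(g/\chi_1)(\lambda)|}{g^\sharp(1)}\norm{\Phi(\lambda)}\leq\norm{u}+F(\lambda)G(\lambda)R.
    \]
    Here $F(\lambda)\geq1$, $q(\lambda)\geq q(1)$, and $G(\lambda)\leq e^{2\nu}$.

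    The factor of $(g/\chi_1)(\lambda)$ belonging to a root $r$ is $\sum_{h<s}\lambda^{s-1-h}r^h$.
    As $s|\arg r|\leq1$, its real part is at least $\sigma/2$, where $\sigma=\sum_{h<s}|r|^h$.
    Moreover,
    \[
        (\theta+|r-1|)\sigma\geq\tfrac12\min(1,|r|^s)+\bigl||r|^s-1\bigr|\geq\tfrac14(1+|r|^s).
    \]
    Put $H=\prod_j(\theta+|r_j-1|)$.
    Since $g^\sharp(1)\leq\prod_j(1+|r_j|^s)$, we get $|(g/\chi_1)(\lambda)|/g^\sharp(1)\geq8^{-\nu}/H$.
    Hence
    \begin{equation}\label{eq:interval}
        q(1)\norm{\Phi(\lambda)}\leq C^\nu H\theta^{-1}(\norm{u}+R)\quad\text{for }\lambda\in[1,1+\theta].
    \end{equation}

    Let $\Gamma$ be the boundary of the rectangle $-\theta\leq\re\lambda\leq\varrho$, $|\im\lambda|\leq3\theta$.
    A root $r_j$ with $\re r_j<\varrho$ has $\re r_j>0$ and $|\im r_j|\leq2\theta$.
    So $\Gamma$ encloses exactly these $r_j$, and every $r_j$ has distance at least $\theta d_j$ from $\Gamma$.
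    We have
    \begin{equation}\label{eq:contour}
        \Pi M^ky=\frac1{2\pi i}\oint_\Gamma\lambda^kq(\lambda)\frac{g^\sharp(\lambda)}{g^\sharp(1)}\frac{\Phi(\lambda)}{\chi_1(\lambda)}\,d\lambda.
    \end{equation}
    Indeed, the integrand has poles only at the $r_j$.
    It agrees with $\lambda^kG(\lambda)(\lambda-M)^{-1}\hx$, whose residue at $r_j$ is the component of $M^ky$ in the generalised eigenspace for $r_j$.

    For $\lambda\in\Gamma$ put $t=1-\re\lambda\in[\theta,1+\theta]$ and $w=t/\theta\geq1$.
    Then
    \[
        |\lambda|^2\leq(1-t)^2+9\theta t\leq1-t+t^2/2-t^3/6\leq e^{-t}.
    \]
    In particular $|q(\lambda)|\leq q(1)$ and $|g^\sharp(\lambda)|\leq g^\sharp(1)$.
    Further, $|\lambda-1|\leq4\theta w$, so that
    \[
        \theta+|r_j-1|\leq5\theta w+|\lambda-r_j|\leq6w|\lambda-r_j|/d_j.
    \]
    This gives $H/|\chi_1(\lambda)|\leq(6e^2w)^\nu$.
    By \eqref{eq:bernstein} and \eqref{eq:interval}, the integrand in \eqref{eq:contour} has norm at most
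    \[
        C^\nu w^{2\nu}e^{-\theta kw/2}\,\theta^{-1}(\norm{u}+R)\leq C^\nu e^{-\theta kw/4}\,\theta^{-1}(\norm{u}+R),
    \]
    where we used $w\leq e^w$ and $\theta k\geq8\nu$.
    Finally,
    \[
        \theta^{-1}\oint_\Gamma e^{-\theta kw/4}\,|d\lambda|\leq12e^{-\theta k/4}+2\int_1^\infty e^{-\theta kw/4}\,dw\leq13e^{-\theta k/4}.\qedhere
    \]
\end{proof}

\subsection{The Remaining Components}

Let $U\subseteq\R^\nu$ be the invariant subspace of $M$ belonging to the $r_j$ with $\re r_j>\varrho$.
All eigenvalues of $M$ on $U$ lie in $\Sigma_\theta$ and have real part at least $1-2\theta$.

\begin{lemma}\label{lem:expanding}
    Let $w\in U$ with $\varphi w=1$.
    There are a convex combination $v$ of $w,Mw,\dots,M^{8\nu s}w$ and a number $\lambda\in[1-20\theta,L]$ with $\norm{Mv-\lambda v}\leq8\theta L\norm{v}$.
\end{lemma}
\begin{proof}
    All maps in this proof are restricted to $U$.
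    Put
    \[
        \mu=1-20\theta,\quad W=20\theta(M-\mu)^{-1},\quad J=6\nu,\quad N=4\nu s,\quad w'=M^Nw.
    \]
    We claim that for $1\leq j\leq J$ the vector $W^jw'$ is a convex combination of $w,Mw,\dots,M^Nw$.
    Since $\varphi W=\varphi M=\varphi$, it is enough to show that it is a non-negative combination.
    By Farkas' lemma, we must show that $\psi(W^jw')\geq0$ for every linear functional $\psi$ with $\psi(M^{-l}w')\geq0$ for $0\leq l\leq N$.

    Expanding $W^j$ in powers of $M^{-1}$ shows that $\psi(W^jw')$ is a positive multiple of the absolutely convergent series $\sum_{l\geq j}a_lf_l$, where
    \[
        f_l=(1-2\theta)^l\psi(M^{-l}w'),\qquad a_l=\binom{l-1}{j-1}\xi^l,\qquad\xi=\frac{\mu}{1-2\theta}.
    \]
    The terms with $l<\nu s$ are non-negative.
    We have $e^{-19\theta}\leq\xi\leq e^{-18\theta}$.
    For $l\geq\nu s$ we also have $1\leq l/(l-j+1)\leq(1-6/s)^{-1}\leq e^{7\theta}$, and hence
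    \[
        e^{-19}\leq a_{l+s}/a_l\leq e^{-10}.
    \]

    Fix $l$ with $\nu s\leq l<(\nu+1)s$.
    The sequence $(f_{l+hs})_h$ satisfies the hypothesis of Lemma \ref{lem:extrapolation}, and its terms with $h<3\nu$ are non-negative.
    Let $\gamma$ be the largest of its first $\nu$ terms.
    Then
    \[
        \sum_{h\geq0}a_{l+hs}f_{l+hs}\geq a_l\gamma\Bigl(e^{-19\nu}-\sum_{h\geq3\nu}3^he^{-10h}\Bigr)\geq a_l\gamma\bigl(e^{-19\nu}-2e^{-24\nu}\bigr)\geq0.
    \]
    Summing over $l$ proves the claim.

    It follows that the vectors $v_{j,k}=W^jM^kw'$ with $1\leq j\leq J$ and $0\leq k<N$ are convex combinations of $w,\dots,M^{8\nu s}w$.
    We apply Lemma \ref{lem:turning} in each of the two indices.
    For fixed $j$,
    \[
        \sum_{k<N}\angle(v_{j,k},Mv_{j,k})\leq\pi\nu+3\theta N<4\theta N.
    \]
    So fewer than half of these angles exceed $8\theta$.
    Every eigenvalue $r$ of $M$ on $U$ satisfies
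    \[
        |\arg(r-\mu)|\leq\frac{\re r}{\re r-\mu}\tan\theta\leq\frac{\tan\theta}{18\theta}\leq\frac1{17}.
    \]
    The eigenvalues of $W$ therefore lie in $\Sigma_{1/17}$.
    For fixed $k$ we obtain
    \[
        \sum_{j=1}^J\angle(W^{-1}v_{j,k},v_{j,k})\leq\pi\nu+3J/17<\pi J/4.
    \]
    So fewer than half of these angles exceed $\pi/2$.

    Some $v=v_{j,k}$ thus satisfies both $\angle(v,Mv)\leq8\theta$ and $\angle((M-\mu)v,v)\leq\pi/2$.
    Let $\lambda=v^{\top}Mv/\norm{v}^2\leq L$.
    The first inequality gives $\norm{Mv-\lambda v}\leq8\theta L\norm{v}$, and the second gives $\lambda\geq\mu$.
\end{proof}

\subsection{The Upper Bound}

Let $k=\lceil C_0(\nu+\log(R/\theta))/\theta\rceil$ and $T=k+\lceil10\nu/\theta\rceil$.
We take the absolute constant $C_0$ so large that
\[
    \theta k\geq8\nu,\qquad\theta k\geq2\log(8R/\theta),\qquad2RC^\nu e^{-\theta k/4}\leq\theta,
\]
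where $C$ is the constant of Lemma \ref{lem:contracting}.
Then $T=O(\kappa(n+\log\kappa+\log(1+\norm{x})))$, so it suffices to refute the assumption $\tau(x)>T$.

The vector $w=(I-\Pi)M^ky$ lies in $U$ and satisfies $\varphi w=1$.
Lemma \ref{lem:expanding} gives $\lambda$ and $v=Q(M)w$, where $Q$ is non-negative, $Q(1)=1$, and $\deg Q\leq8\nu/\theta$.
Let $F=z^kQ$ and $u=F(M)y=[FG]$.
The polynomial $FG$ is admissible.
Hence $u=(a,1)$ with $Ba\vgeq\eta$.
Lemma \ref{lem:growth} gives $\norm{u}\geq1/\theta$, and in particular $\norm{u}\leq2\norm{a}$.

The difference $u-v=\Pi u$ is a convex combination of vectors $\Pi M^ly$ with $l\geq k$.
Since $\norm{u}+R\leq2R\norm{u}$, Lemma \ref{lem:contracting} gives $\norm{u-v}\leq\theta\norm{u}$.
Therefore
\[
    \norm{Mu-\lambda u}\leq8\theta L(1+\theta)\norm{u}+2\theta L\norm{u}\leq22\theta L\norm{a}.
\]
Both $\norm{b}$ and $\norm{\eta}$ are at most $L\leq2\theta L\norm{a}$.
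With $\lambda'=\max(\lambda,1)$ we obtain
\[
    \norm{Aa-\lambda'a}\leq\norm{Mu-\lambda u}+\norm{b}+20\theta\norm{a}\leq44\theta L\norm{a}.
\]
Thus $\norm{Aa-\lambda'a}$ and $\norm{\eta}$ are both less than $\delta\norm{a}=1000\theta L\norm{a}$.
This contradicts Lemma \ref{lem:margin}(1).
\qed

\section{Slowly Escaping Instances of the Affine Problem}\label{sec:affinelower}

We turn to the second item of Theorem \ref{thm:affine}.
It suffices to attain each of the three terms separately, since the largest is at least a third of their sum.

Let $h=\lfloor(n-1)/2\rfloor$, so that $h\geq n/4$ and $1/\alpha\geq\max(8h,12)$.
Let $O\in\R^{(n-1)\times(n-1)}$ be block diagonal, consisting of the plane rotations through $j\alpha/h$ for $h\leq j<2h$ and, if $n$ is even, the block $(-1)$.
Let $e$ be the unit vector with component $(h^{-1/2},0)$ in each of the $h$ planes.
Consider two loops in the variables $(y,t)\in\R^{n-1}\times\R$:
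\begin{align}
    &\textbf{while }t>1\textbf{ do }(y,t)\leftarrow(2Oy,(1-\alpha)t),\label{eq:loop1}\\
    &\textbf{while }t>1\ \land\ \alpha(e^{\top}y-t)>-1\textbf{ do }(y,t)\leftarrow(2Oy,(1+\alpha)t).\label{eq:loop2}
\end{align}

Both have $L\leq3$.
For either loop let $\varepsilon>\delta$, and take $\lambda$ and $(y,t,\zeta)$ from Lemma \ref{lem:converse}.
As in \eqref{eq:normal}, $\norm{2Oy-\lambda y}\geq2\norm{y}\sin\alpha\geq\alpha\norm{y}$, so $\norm{y}<\varepsilon/\alpha$.
The first guard gives $0\leq\zeta<t+\varepsilon$.
For \eqref{eq:loop1}, and for \eqref{eq:loop2} with $\lambda=1$, the update of $t$ gives $|t|<\varepsilon/\alpha$.
For \eqref{eq:loop2} with $\lambda>1$ we have $\zeta=0$, and the guards give $-\varepsilon<t<\norm{y}+\varepsilon/\alpha$.
In all cases $1\leq\norm{y}+|t|+\zeta<4\varepsilon/\alpha$.
Hence $\delta\geq\alpha/4$ and $\kappa\leq12/\alpha$.

The point $(0,R)$ has escape time at least $\log R/(2\alpha)$ in \eqref{eq:loop1}.
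The point $(0,2)$ has escape time at least $\log(1/(2\alpha))/\alpha\geq\log(1/\alpha)/(2\alpha)$ in \eqref{eq:loop2}.

For the remaining term, consider
\[
    Q(z)=1-(1-z)^h\sum_{l<h}\binom{h+l-1}{l}z^l.
\]
The sum is a truncation of the power series of $(1-z)^{-h}$, so $Q(z)=\sum_{j=h}^{2h-1}c_jz^j$ for some real $c_j$.
The binomial coefficients in the sum add up to $\binom{2h-1}{h}\leq4^h/2$.
Thus $\sum_j|c_j|\leq8^h$, and $\re Q(e^{i\omega})\geq1/2$ for $|\omega|\leq1/4$.

Let $y_0$ have component $(8^{-h}c_j,0)$ in the plane with angle $j\alpha/h$, and no other components.
Then $\norm{(y_0,2)}\leq3$, and for $0\leq k\leq h/(4\alpha)$,
\[
    e^{\top}O^ky_0=8^{-h}h^{-1/2}\re Q(e^{ik\alpha/h})\geq16^{-h}.
\]
For such $k$, let $(y_k,t_k)$ be the $k^{\text{th}}$ iterate of $(y_0,2)$ in \eqref{eq:loop2}.
If $k\leq1/\alpha$, then $e^{\top}y_k>0$ and $\alpha t_k\leq6\alpha<1$.
If $k>1/\alpha$, then $e^{\top}y_k\geq2^{k-4h}\geq2^{k/2}\geq2(1+\alpha)^k=t_k$.
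The guard holds in both cases, so the escape time exceeds $h/(4\alpha)\geq n/(16\alpha)$.
\qed

\section{On the Depth of Ranking Functions}\label{sec:ranking}

Let $\Delta=\hA-I$.
The following criterion is the affine case of a result of Ben-Amram, Dom\'enech, and Genaim \cite{BDG}; see also \cite[Section 3.3]{Genaim}.
We include a proof for real coefficients.

\begin{lemma}\label{lem:farkas}
    An affine instance has a nested ranking function of depth $d$ if and only if no $x\in\R^n$ satisfies $\hB\Delta^j\hx\vgeq0$ for all $0\leq j\leq d$.
\end{lemma}
\begin{proof}
    If $Bx\vgeq\eta$ is infeasible, both conditions hold.
    Otherwise, identify affine functions with rows acting on $\hx$.
    By Farkas' lemma, those that are non-negative on $\Set{x}{Bx\vgeq\eta}$ form the cone generated by the rows of $\hB$.
    Consider the invertible substitution
    \[
        g_d=f_d,\qquad g_j=f_j-f_{j+1}\Delta-\varphi\quad(0\leq j<d).
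    \]
    The $f_j$ form a nested ranking function exactly when all $g_j$ lie in this cone and $f_0=0$.
    Since $\varphi\Delta=0$, we have $\sum_jg_j\Delta^j=f_0-\varphi$.
    So a nested ranking function exists if and only if $-\varphi$ is a non-negative combination of the rows of $\hB,\hB\Delta,\dots,\hB\Delta^d$.
    A second application of Farkas' lemma gives the claim.
\end{proof}

We now prove Theorem \ref{thm:ranking}.
For the first item let $d=\lfloor18n\kappa\rfloor+1\leq19n\kappa$, and suppose that $\hB\Delta^j\hx\vgeq0$ for $0\leq j\leq d$.
With $y=(A-I)x+b$ we have $\Delta^{j+1}\hx=((A-I)^jy,0)$.
Apply Proposition \ref{prop:main} to $A-I$ and $y$ with $\alpha=1/(2\kappa)$.
The resulting polynomial $q$ has degree at most $d-1$, so $v=q(A-I)y$ satisfies $Bv\vgeq0$.

If $v\neq0$, then for some $\lambda>0$ we have
\[
    \norm{Av-(1+\lambda)v}<\alpha\norm{A-I}\norm{v}\leq2\alpha L\norm{v}=\delta\norm{v}.
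\]
This contradicts Lemma \ref{lem:margin}(1).

If $v=0$, write $q=z^hq_1$ with $q_1(0)>0$, and let $u_j=\Delta^jq_1(\Delta)\hx$ for $0\leq j\leq h+1$.
All these vectors satisfy $\hB u_j\vgeq0$.
We have $\varphi u_0=q_1(0)\neq0$ and $u_{h+1}=(v,0)=0$.
The last non-zero $u_j$ is therefore fixed by $\hA$, which contradicts Lemma \ref{lem:margin}(2).
By Lemma \ref{lem:farkas}, a nested ranking function of depth $d$ exists.

For the second item, take $A$, $B$, $x$, and $T$ from the construction in Section \ref{sec:linear}, and scale $x$ so that $Bx\geq1$.
Consider the affine instance $(I+A,B,0,1)$.
As $BA^jx>0$ for $0\leq j\leq T$, Lemma \ref{lem:farkas} shows that every nested ranking function has depth at least $T+1\geq\lfloor n/2\rfloor\pi/\alpha$.

This instance has $L\leq2$.
For $\varepsilon>\delta$, Lemma \ref{lem:converse} and \eqref{eq:normal} give a unit vector $(v,\zeta)$ with $\norm{v}<\varepsilon/\sin\alpha$ and $0\leq\zeta<\norm{v}+\varepsilon$.
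Hence $1<3\varepsilon/\sin\alpha$.
It follows that $\delta\geq(\sin\alpha)/3$ and $\kappa\leq6/\sin\alpha$.
\qed

\end{document}
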